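# Scalings That Count the Integer Solutions of Matching Equations

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Let $C$ be an integer matrix with $m$ rows in which the absolute values in each column add up to one or two, and let $b$ be an integer vector. Systems $Cv=b$ of this kind describe tables, flows, and degree-constrained subgraphs of arbitrary graphs. They need not be unimodular, and a generalized scaling in the sense of Rothblum can exist when there is no integer solution. We show that a scaling problem augmented by parity inequalities determines the weighted number of exact integer solutions within a factor $e^{11m}$, for all finitely supported log-concave weights. The estimate consists of the value of a concave program and a determinant. Its accuracy does not depend on the number of variables, on $b$, or on the weights. We deduce that the maximum entropy Gaussian formula, with the identity added to the covariance matrix, gives the number of graphs with any graphical degree sequence on $m$ vertices within a factor $e^{16m}$. We also approximate the number of integer solutions of such a system in a box within a factor $e^{13m}$, in deterministic polynomial time.

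## 1. INTRODUCTION

Let $C\in R^{m\times n}$, $b\in R^m$, and a strictly positive vector $a\in R^n$ be given. A *$C$-scaling* of $a$ is a vector with coordinates $a'_j=a_j\prod_i u_i^{C_{ij}}$, where $u$ is strictly positive. Rothblum (1989) proved that the multipliers for which $Ca'=b$ are the optimal solutions of

$$\text{Program A:}\quad \min_{u\gg0}\ \sum_{j=1}^n a_j\prod_{i=1}^m u_i^{C_{ij}}-\sum_{i=1}^m b_i\log u_i .$$

When $C$ and $b$ are integral, the optimal value bounds from above the logarithm of $\sum_v\prod_j a_j^{v_j}/v_j!$, summed over the nonnegative integer vectors with $Cv=b$. For doubly stochastic scalings this sum is a permanent, and the theorem of Egorychev (1981) and Falikman (1981) says that the bound is nearly attained. We ask how far this agreement between scaling and counting extends.

Throughout, $b$ is integral and $C$ is a *matching matrix*, that is, an integer matrix whose columns $c_j$ satisfy $\|c_j\|_1\in\{1,2\}$. A *solution* is a vector $v\in Z^n$ with $Cv=b$. A nonnegative sequence $w$ on $Z$ is *log-concave* if its support is a nonempty interval and $w(k)^2\ge w(k-1)w(k+1)$ for all $k$. Given log-concave weights $w_1,\dots,w_n$ with finite supports, we wish to estimate

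$$\mathcal Z=\sum_{v\text{ a solution}}\ \prod_{j=1}^n w_j(v_j).$$

Three examples show what is covered. Scalings $x_iA_{ij}y_j$ with prescribed row and column sums correspond to contingency tables. Scalings $x_iA_{ij}/x_j$ with equal row and column sums correspond to integer circulations. Symmetric scalings $x_iA_{ij}x_j$ correspond to symmetric tables, perfect matchings, and graphs with prescribed degrees.

In the third example $C$ need not be unimodular, and the scaling can be misleading. Consider two disjoint triangles with unit weights, joined by an edge of weight $\varepsilon$, and let $b=(1,\dots,1)$. The perfect matchings have total weight $\varepsilon$, while the value of Program A stays bounded as $\varepsilon\to0$.

The obstruction is parity. For $U\subseteq\{1,\dots,m\}$, let $\partial U$ be the set of indices $j$ for which $\sum_{i\in U}C_{ij}$ is odd. Call a pair $(U,k)$, with $k\in Z^{\partial U}$, *odd* if $\sum_{j\in\partial U}k_j+\sum_{i\in U}b_i$ is odd. No solution agrees with such a $k$ on $\partial U$.

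A *law* will mean a probability distribution on $Z$ with finite support. For a family $p=(p_1,\dots,p_n)$ of laws, let $X_1,\dots,X_n$ be independent with these laws, and write $y_j$ and $s_j$ for their means and variances. We call $p$ *feasible* if $Cy=b$ and

$$\sum_{j\in\partial U}E|X_j-k_j|\ge1\qquad\text{for every odd pair }(U,k).\tag{1}$$

An odd pair is *tight* if equality holds in (1). An index is *pinned* if it belongs to $\partial U$ for some tight pair, and *free* otherwise. Let $S=\operatorname{diag}(s_j)$, and let $S^\circ$ be obtained from $S$ by setting the pinned entries to zero. We consider

$$\text{Program B:}\quad \max\ \Phi(p)=\sum_{j=1}^n\sum_k p_j(k)\log\frac{w_j(k)}{p_j(k)}\qquad\text{s.t. } p\text{ is feasible}.$$

Without (1), the Lagrange conditions read $p_j(k)\propto w_j(k)(\prod_iu_i^{C_{ij}})^k$, which is a generalized scaling problem. Our main result, Theorem 3, states that if $\mathcal Z>0$, then the optimal family satisfies

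$$-11m\ \le\ \log\mathcal Z-\Big[\Phi(p)-\tfrac12\log\det(I+CS^\circ C^T)\Big]\ \le\ 4m.\tag{2}$$

Theorem 4 shows that the parity inequalities can be omitted when counting all simple graphs with a given graphical degree sequence. Theorem 5 gives the algorithm. Theorem 5 has no analogue for column sums three unless P = NP, since deciding whether the count is zero then includes three-dimensional matching (Karp 1972).

Determinant corrections to maximum entropy estimates are due to Barvinok and Hartigan (2010). For degree sequences, Barvinok and Hartigan (2013) and Liebenau and Wormald (2024) obtain asymptotic formulas under tameness or near-regularity assumptions. These are more precise than ours where they apply. Mehrdad (2026) compares graphs with digraphs having the same degrees, using entropy bounds whose loss grows with the average degree. Barvinok and Rudelson (2021) estimate volumes within a factor $e^{O(m)}$.

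For the first two examples much is already known. Brändén, Leake, and Pak (2020) give lower bounds for tables. Leake and Mohammadi Yekta (2026) treat all totally unimodular systems, with simply exponential bounds in a restricted regime. Chen and Liu (2026) give randomized approximation schemes for tables and flows. Our concern is with exact solutions when unimodularity fails.

The closest result of that kind is the proof in OpenAI (2026) of the entropy conjecture of Anari, Oveis Gharan, and Vinzant for perfect matchings. There the determinant is $e^{O(m)}$ and plays no role. The usual reduction of degree-constrained subgraphs to perfect matchings replaces $m$ by at least $n$, so it does not give (2). Step 1 of our proof of Theorem 2 relates entropy to the dimension of faces. That relation is the subject of the cited paper, and we claim no priority for it. The perturbation in Lemma 5 is modeled on the stochastic localization of Eldan (2013). We have not optimized constants.

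## 2. CHARACTERIZATION, ENTROPY, ENUMERATION, AND APPROXIMATION OF INTEGER SOLUTIONS

We write $H$ for entropy, $h$ for the binary entropy function, and $K(q\|p)$ for the relative entropy of $q$ with respect to the law of $X$. Logarithms are natural.

For laws supported in a fixed box, all but finitely many of the left sides of (1) are always at least 2. Hence the feasible families form a polytope, and being free is an open condition. Also, if a tight pair involves a nonconstant variable, then each of its entries $k_j$ lies between the extreme values of $X_j$.

Let $\Gamma$ be the following graph on $\{0,\dots,m\}$. A column with two odd entries is an edge joining the corresponding rows, and a column with one odd entry joins its row to $0$. Then $\partial U$ is the cut of $U$ in $\Gamma$.

We use the theorem of Edmonds and Johnson (1970) in the following form; see Schrijver (2003, Chapter 36). *The convex hull of the $0$–$1$ solutions is the set of $y\in[0,1]^n$ for which the Bernoulli laws with means $y_j$ form a feasible family.* Our first result extends this to arbitrary laws.

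THEOREM 1 (Characterization). *The following are equivalent:*

(a) *the family $p$ is feasible, and*

(b) *there is a random solution $V$, with each $V_j$ between the extreme values of $X_j$, such that $Ef(V_j)\le Ef(X_j)$ for all $j$ and all convex $f$.*

*Proof.* (b) $\Rightarrow$ (a): Take $f(x)=\pm x$ and $f(x)=|x-k_j|$.

(a) $\Rightarrow$ (b): Let $l\le u$ be the extreme values of $X_j$. To *split* the index $j$, replace $c_j$ by copies indexed by $i=l+1,\dots,u$, replace $b$ by $b-lc_j$, and give copy $i$ the Bernoulli law with mean $P(X_j\ge i)$. Splitting preserves feasibility, because for all integers $k_i$

$$\sum_iE\big|1_{\{X_j\ge i\}}-k_i\big|\ge E\Big|X_j-l-\sum_ik_i\Big|.$$

Split every index. The Edmonds–Johnson theorem gives a random $0$–$1$ solution $Y$ of the new system with the prescribed means. Put $V_j=l+\sum_iY_i$, summing over the copies of $j$. The increments of a convex function are nondecreasing, so

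$$f(V_j)\le f(l)+\sum_iY_i\,[f(i)-f(i-1)].\tag{3}$$

The expectation of the right side is $Ef(X_j)$. ∎

The next two lemmas bound the effect of the tight pairs in terms of $m$ alone. A law on the nonnegative integers with mean $\sigma$ has entropy at most $g(\sigma)=(1+\sigma)\log(1+\sigma)-\sigma\log\sigma$. Hence, for every integer $k$,

$$H(p_j)\le g\big(E(X_j-k)_+\big)+g\big(E(k-X_j)_+\big).\tag{4}$$

LEMMA 1. *Let $p$ be feasible, and let $\tilde p$ be obtained by splitting all pinned indices. The new indices are pinned for $\tilde p$, and their variances add up to at most $m$. Let $\tilde q$ be a distribution on the solutions of the split system, with the same mean as $\tilde p$ and with $K(\tilde q\|\tilde p)<\infty$. Then its image $q$ satisfies $E_qf(V_j)\le Ef(X_j)$ for pinned $j$ and convex $f$, and*

$$H(q)+\sum_{j\text{ free}}E_q\log p_j(V_j)-\sum_{j\text{ pinned}}H(p_j)\ge-K(\tilde q\|\tilde p)-\tfrac32m.\tag{5}$$

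*Proof.* Constant variables can be ignored. Cover the remaining pinned indices by tight pairs, each of which covers a new index. The corresponding cuts are linearly independent in the row space of $C$ modulo 2, so there are at most $m$ of them. For each covered $j$, take $k_j$ from the first pair covering it. Then $\sum_jE|X_j-k_j|\le m$.

Say that copy $i$ of $j$ *deviates* if $Y_i\ne1_{\{i\le k_j\}}$, and let $d_i$ be the probability of this event. The sums of the $d_i$ over $i>k_j$ and over $i\le k_j$ are $\sigma_+=E(X_j-k_j)_+$ and $\sigma_-=E(k_j-X_j)_+$. This bounds the variances. It also shows that each chosen pair gives a tight pair of the split system.

Under $\tilde q$, the number of disagreements with such a pair is at least one and has mean one, so it equals one. Thus at most one copy of $j$ deviates. The entropy of the copies of $j$, conditional on $V_j$, is therefore

$$H_j'=\sum_{i>k_j}d_i\log\frac{\sigma_+}{d_i}+\sum_{i\le k_j}d_i\log\frac{\sigma_-}{d_i}.$$

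Using (4) and $(1+\sigma)\log(1+\sigma)\le\frac32\sigma$ on $[0,1]$, we get

$$\sum_ih(d_i)-H'_j\ge-\sigma_+\log\sigma_+-\sigma_-\log\sigma_-\ge H(p_j)-\tfrac32E|X_j-k_j|.$$

As $H(q)\ge H(\tilde q)-\sum_jH'_j$, summation gives (5). The assertion about convex functions follows from (3). ∎

LEMMA 2. *Let $p$ be a feasible family of laws on $\{0,1\}$, and let $J=\{j:0<y_j<1\}$. Regard the left sides of the tight inequalities as affine functions of $y$. Their gradients, restricted to $J$, span a space of dimension at most $2m$.*

*Proof.* Only pairs with $k_j\in\{0,1\}$ matter. As in Padberg and Rao (1982), subdivide each edge $j$ of $\Gamma$ into a first piece of weight $y_j$ and a second piece of weight $1-y_j$. Let $W$ be a vertex set of the new graph with $0\notin W$, and let $U$ be its trace on $\{1,\dots,m\}$. The weight of $W$ is the total weight of the pieces leaving it. Call $W$ odd if $\sum_{i\in U}b_i$ plus the number of second pieces leaving $W$ is odd.

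If both pieces of some edge leave an odd set, its weight is at least one, and equality forces its restricted gradient to vanish. The weights of the other odd sets are exactly the left sides of (1). Call an odd set tight if its weight is one.

We now apply the standard uncrossing argument. Two sets *cross* if they intersect and neither contains the other. Parity is additive, so if tight sets $W,W'$ cross, then one of the pairs $(W\cap W',W\cup W')$ and $(W\setminus W',W'\setminus W)$ consists of odd sets. The weights of this pair add up to those of $W$ and $W'$, less twice the weight of certain pieces. Hence both sets are tight, and those pieces have weight zero and do not come from $J$. The restricted gradients of this pair therefore have the same sum as those of $W$ and $W'$.

Let $\mathcal L$ be a maximal family of pairwise noncrossing tight sets. If $W$ crosses $W'\in\mathcal L$, then each of the four sets above crosses fewer members of $\mathcal L$ than $W$ does. By induction, the gradients of $\mathcal L$ span all the others.

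The members of $\mathcal L$ have fewer than $2m$ distinct nonempty traces. Suppose that $(U,k)$ and $(U,k')$ are distinct tight pairs. They differ in at least two places. Adding their equations shows that they differ in exactly two, and that the other indices of $\partial U$ lie outside $J$. Their restricted gradients are thus opposite, so each trace contributes at most one dimension. ∎

For a log-concave law with mean $y$, let $\beta=(y-\lfloor y\rfloor)(1-y+\lfloor y\rfloor)$. This is the least variance of a law with that mean. Let the *curvature* $t\in[0,\infty]$ be the largest number such that $p(k-1)p(k+1)\le e^{-t}p(k)^2$ for all $k$. It is upper semicontinuous in $p$, and it is infinite exactly when the support has at most two points. The following is a discrete version of the variance inequality of Brascamp and Lieb (1976).

LEMMA 3. *A log-concave law with variance $s$ and curvature $t>0$ satisfies*

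$$s\le\frac1t+\frac13\qquad\text{and}\qquad\min\{1,s-\beta\}\le8e^{-t/2}.$$

*Proof.* We may assume that $t<\infty$. Let $k_0$ be a mode.

First suppose that $t\le4$, so that the second assertion is trivial. Put $\tau=\min\{t,3\}$ and $\lambda_k=\log[p(k)/p(k+1)]$, with infinite values at the ends of the support. Choose $c$ so that $x_k=k+\frac12-c$ satisfies $x_{k_0}=\min\{1,\lambda_{k_0}/\tau\}$. Then $\lambda_k\ge\tau x_k\ge0$ for $k\ge k_0$, and $\lambda_k\le\tau x_k\le0$ for $k<k_0$. With $G(x)=\frac12x^2\coth(\tau x/2)$, it follows that

$$[p(k)-p(k+1)]\,G(x_k)\ge\tfrac12[p(k)+p(k+1)]\,x_k^2.$$

For $z=\tau x/2$ we have $\tau G'(x)=1+z^2-(z\coth z-1)^2\le1+z^2$. Put $M=E(X-c)^2$. Summation by parts gives

$$M+\frac14\le\frac1\tau+\frac\tau4\Big(M+\frac1{12}\Big).$$

Hence $s\le M\le1/\tau+\tau/(48-12\tau)\le1/\tau+1/4\le1/t+1/3$.

Now suppose that $t\ge4$. After a reflection, $p(k_0-1)\le e^{-t/2}p(k_0)$. Then $p(k_0-i)\le e^{-ti^2/2}$ and $p(k_0+1+i)\le e^{-ti(i+1)/2}$ for $i\ge1$, so

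$$s-\beta\le E(X-k_0)(X-k_0-1)\le\sum_{i\ge1}i(i+1)\big(e^{-ti^2/2}+e^{-ti(i+1)/2}\big)\le2.3\,e^{-t/2}.$$

Finally, $\beta\le1/4$ and $2.3e^{-t/2}\le1/t+1/12$. ∎

Fix a box. A *state* is a feasible family of log-concave laws supported in the box. The states form a compact set. For a state $p$, define

$$D(p)=\min\{K(q\|p):\ q\text{ is a distribution on solutions with mean }y\}.$$

LEMMA 4. *The function $D$ is finite and upper semicontinuous.*

*Proof.* Finiteness follows from Theorem 1. Let $p^\nu\to p$ with $p^\nu\ne p$, let $q$ attain $D(p)$, and put $\varepsilon=\|p^\nu-p\|^{1/2}$. The feasible families form a polytope, so $p'=p+(p^\nu-p)/\varepsilon$ is feasible for large $\nu$. Let $q'$ be the distribution that Theorem 1 associates with $p'$. Then $q^\nu=(1-\varepsilon)q+\varepsilon q'$ has the mean of $p^\nu$ and tends to $q$.

Since $\varepsilon p'_j=p_j^\nu-(1-\varepsilon)p_j$ and $-\log p^\nu_j$ is convex on its support,

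$$0\le-\varepsilon E_{q'}\log p_j^\nu(V_j)\le H(p_j^\nu)+(1-\varepsilon)\sum_kp_j(k)\log p_j^\nu(k)\to0.$$

Therefore $K(q^\nu\|p^\nu)\to K(q\|p)$. ∎

The next lemma is the main step. It concentrates many laws at once, while $D$ falls at a rate that depends only on the number of constraints.

LEMMA 5. *Let $p$ be a state, let $J$ be a set of indices with $s_j>0$, and let $L\subseteq\ker C$ be a subspace of $R^J$ of codimension at most $r$. Assume either that all indices in $J$ are free, or that all laws are on $\{0,1\}$ and the directions in $L$ preserve the tight inequalities. Then there are numbers $\kappa_j\ge0$ and, for small $\varepsilon>0$, random states $p^\varepsilon$ agreeing with $p$ outside $J$, such that for $j\in J$*

$$y_j^\varepsilon=y_j+O(\sqrt\varepsilon),\qquad Ey_j^\varepsilon=y_j,\qquad E(y^\varepsilon_j-y_j)^2=\varepsilon\kappa_j,$$

$$Es_j^\varepsilon\le s_j-\varepsilon\kappa_j+o(\varepsilon),\qquad t_j^\varepsilon\ge t_j+\varepsilon/s_j,\tag{6}$$

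*and*

$$ED(p^\varepsilon)-D(p)\ge\frac\varepsilon2\Big[-r+\sum_{j\in J}\frac{(\beta_j-\kappa_j)_+}{s_j}\Big]+o(\varepsilon).\tag{7}$$

*The set of free indices is unchanged. For laws on $\{0,1\}$ we also have $\kappa_j\le\beta_j$.*

*Proof.* Consider the convex hull of the solutions in the support of $X$, and let $\mathcal F$ be the face containing $y$ in its relative interior. Rothblum (1989, Theorem 2) states that if a linear system has a strictly positive solution, then every strictly positive vector has a scaling that satisfies it. Apply this to the equations prescribing total mass one and mean $y$ on the solutions in $\mathcal F$. We obtain a distribution $q^*(v)=P(X=v)\exp[\alpha+\zeta^T(v-y)]$ with mean $y$. Every distribution $q$ on these solutions, with mean $y+\delta$, satisfies

$$K(q\|p)=K(q\|q^*)+\alpha+\zeta^T\delta.\tag{8}$$

In particular, $\alpha=D(p)$. Let $\Sigma$ be the covariance matrix of $q^*$. Its range is the space parallel to $\mathcal F$, and $\Sigma_{jj}\ge\beta_j$.

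For $\delta\in L$ of size $O(\sqrt\varepsilon)$ and $j\in J$, define

$$p'_j(k)=p_j(k)\exp\big[\lambda_j(k-y_j)-\tfrac12\gamma_j(k-y_j)^2-\psi_j\big],\qquad\gamma_j=\frac{\varepsilon}{s_j}\max\Big\{1,\frac{\Sigma_{jj}}{s_j}\Big\},$$

where $\lambda_j$ and $\psi_j$ give mass one and mean $y_j+\delta_j$. By the implicit function theorem,

$$\lambda_j=\delta_j/s_j+O(\varepsilon),\qquad\psi_j=\tfrac12(\lambda_j^2-\gamma_j)s_j+O(\varepsilon^{3/2}).$$

Under either hypothesis $p'$ is a state, with the same supports and tight pairs as $p$. Theorem 1, applied for both $\delta$ and $-\delta$, shows that $y+\delta\in\mathcal F$. Thus $L$ lies in the range of $\Sigma$, and (8) applies to the distribution attaining $D(p')$.

Let $\Sigma^+$ be the pseudoinverse of $\Sigma$, and put $\eta=\Sigma^+\delta$ and $Q(v)=\frac12\sum_{j\in J}\gamma_j(v_j-y_j)^2$. The Gibbs variational inequality gives

$$K(q\|q^*)+E_qQ\ge\eta^T\delta-\log E_{q^*}e^{\eta^T(V-y)-Q}=\tfrac12\delta^T\Sigma^+\delta+\tfrac12\sum_{j\in J}\gamma_j\Sigma_{jj}+O(\varepsilon^{3/2}).$$

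Also, $K(q\|p')=K(q\|p)+E_qQ+\sum_{j\in J}(\psi_j-\lambda_j\delta_j)$. Hence

$$D(p')-D(p)\ge\zeta^T\delta+\tfrac12\delta^T\Sigma^+\delta+\tfrac12\sum_{j\in J}\Big[\gamma_j(\Sigma_{jj}-s_j)-\frac{\delta_j^2}{s_j}\Big]+O(\varepsilon^{3/2}).\tag{9}$$

Let $e_1,\dots,e_\ell$ be a basis of $L$ that is orthonormal for the form $\Sigma^+$. Choose $\delta$ uniformly among the vectors $\pm\sqrt{\varepsilon\ell}\,e_i$, taking $\delta=0$ if $\ell=0$, and let $p^\varepsilon=p'$. Then $E\,\delta^T\Sigma^+\delta=\varepsilon\ell\ge\varepsilon(|J|-r)$. By Bessel's inequality, $\kappa_j=\sum_i(e_i)_j^2\le\Sigma_{jj}$. Moreover, $\gamma_j(\Sigma_{jj}-s_j)\ge\varepsilon(\Sigma_{jj}/s_j-1)$ and $\Sigma_{jj}-\kappa_j\ge(\beta_j-\kappa_j)_+$. Averaging (9) now gives (7). For a law on $\{0,1\}$ we have $\Sigma_{jj}=\beta_j$.

It remains to prove (6). The curvature increases by $\gamma_j\ge\varepsilon/s_j$. For the variance, drop the index $j$, and put $W=X-y$, $\mu=EW^3$, and $P=W^2-(\mu/s)W-s$. Under $p$, the variable $P$ is orthogonal to $1$ and $W$. Its mean under $p'$ is therefore $\frac12(\lambda^2-\gamma)EP^2+O(\varepsilon^{3/2})$, so the new variance is

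$$s+(\mu/s)\delta-\delta^2+\tfrac12(\delta^2/s^2-\gamma)EP^2+O(\varepsilon^{3/2}).$$

Averaging over $\delta$ and using $\varepsilon\kappa/s^2\le\gamma$ completes the proof. ∎

We will use Lemma 5 through the following *comparison principle*. Let $\Psi(p,\theta)$, for $0\le\theta\le\Theta$, be lower semicontinuous with values in $[0,\infty]$, and suppose that $D\le\Psi(\cdot,0)$. Suppose also that whenever $\theta>0$ and $\Psi(p,\theta)<\infty$, some application of Lemma 5 gives

$$E\Psi(p^\varepsilon,\theta-\varepsilon)-\Psi(p,\theta)\le\frac\varepsilon2\Big[-r+\sum_{j\in J}\frac{(\beta_j-\kappa_j)_+}{s_j}\Big]+o(\varepsilon).\tag{10}$$

Then $D\le\Psi(\cdot,\Theta)$. Otherwise, for some $\eta>0$, the upper semicontinuous function $D-\Psi-\eta\theta$ would attain a positive maximum, necessarily with $\theta>0$. By (7) and (10), its expected value at $(p^\varepsilon,\theta-\varepsilon)$ would be larger still.

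THEOREM 2 (Entropy). *Every feasible family of log-concave laws satisfies*

$$D(p)\le\tfrac12\log\det(I+CS^\circ C^T)+9.5\,m.$$

*Proof.* Each step proves a bound for all states of the stated kind and serves as the initial condition for the next.

*Step 1. If all laws are on $\{0,1\}$, then $D(p)\le4m+\frac12\sum_j\beta_j$.*

Define $\alpha\ge0$ by $\theta=\alpha+\frac12(1-e^{-2\alpha})$. Put $A=\sinh\alpha$, $B=\cosh\alpha$, $R=\sqrt{4y(1-y)+A^2}$, and $\omega(y,\theta)=R-A$. Let

$$\Psi(p,\theta)=\tfrac32m\theta+\sum_j\omega(y_j,\theta).$$

The initial condition holds because $D(p)\le\sum_jh(y_j)$ and $h(y)\le2\log(\sqrt y+\sqrt{1-y})\le2\sqrt\beta$.

By Lemma 2, Lemma 5 applies with $J=\{j:0<y_j<1\}$ and $r=3m$. As $A\le R\le B$, we have

$$-2\omega_\theta=(A+B)\frac{R-A}{R}\le\frac1B\le1,\qquad-\beta\omega_{yy}=\frac{(R^2-A^2)B^2}{R^3}\ge-2\omega_\theta .$$

The last inequality holds because $(R+A)/R^2$ decreases in $R$. Combining these bounds with weights $1-\kappa/\beta$ and $\kappa/\beta$ gives $\kappa\omega_{yy}-2\omega_\theta\le1-\kappa/\beta$, which is (10). When $A=4$, we have $\theta<2.6$ and $\omega\le\beta/2$, as required.

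*Step 2. Let $F(t)=8(1+9/t)e^{-t/2}$, with $F(0)=\infty$ and $F(\infty)=0$. Then*

$$D(p)\le6m+\sum_{j\text{ free}}\big[F(t_j)+\tfrac12\beta_j\big].\tag{11}$$

Direct computation gives $F(t)\le72/t$ and

$$-F'(t)=\Big(\frac{72}{t^2}+\frac{36}t+4\Big)e^{-t/2}=\Big(\frac1t+\frac13\Big)\big(F(t)+4e^{-t/2}\big).\tag{12}$$

Lemma 3 implies that $s-\beta\le-2F'(t)$. Indeed, if $s\le1$, this follows from its second assertion. If $s>1$, then $t\le3/2$ and $-F'(t)\ge4e^{-3/4}s$.

First suppose that every free law has at most two points. Split the pinned indices, translate the others to $\{0,1\}$, and apply Step 1 and Lemma 1. For pinned $j$, convexity gives $-E_q\log p_j(V_j)\le H(p_j)$. Thus (5) yields

$$D(p)\le4m+\tfrac12m+\tfrac32m+\tfrac12\sum_{j\text{ free}}\beta_j,$$

which is (11).

In general, choose a free index $j$ with $t_j<\infty$. Multiply $p_j(k)$ by $\exp[\lambda k-\gamma(k-y_j)^2/2]$ and normalize, choosing $\lambda$ to keep the mean fixed. Increase $\gamma$ until $j$ becomes pinned. If this never happens, let $\gamma\to\infty$; by Lemma 3 the law tends to one with at most two points. Feasibility is preserved, and pinned indices stay pinned.

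For a fixed $q$ with mean $y$, the derivative of its relative entropy with respect to $\gamma$ is

$$\tfrac12\big[\operatorname{Var}_qV_j-s_j(\gamma)\big]\ge-\tfrac12\big[s_j(\gamma)-\beta_j\big]\ge F'(t_j+\gamma).$$

Hence $D$ decreases by at most $F(t_j)$, where Lemma 4 covers the limiting case. Treating the free indices in turn reduces (11) to the case already proved.

*Step 3. Let $T_1,\dots,T_n\ge0$, let $\rho(\theta)$ be the rank of the columns with $T_j\ge\theta$, and put $\Lambda=6m+\frac12\int_0^\infty\rho$. Then*

$$D(p)\le\Lambda+\sum_{j\text{ free}}e^{-T_j}\Big(\frac{72}{t_j}+\frac{s_j}2\Big).\tag{13}$$

Use the comparison principle with $\Theta=\max_jT_j$ and

$$\Psi(p,\theta)=6m+\frac12\int_0^\theta\rho+\sum_{j\text{ free}}e^{-\min\{T_j,\theta\}}\big[F(t_j)+\tfrac12\min\{s_j,1\}\big].$$

This function is lower semicontinuous, and (11) is its initial condition. Let $J$ consist of the free indices with $s_j>0$ and $T_j\ge\theta$. Take $L=R^J\cap\ker C$ and $r=\rho(\theta)$.

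By (6), (12), and Lemma 3, an index in $J$ contributes at most $\varepsilon e^{-\theta}\chi+o(\varepsilon)$ to the left side of (10), where

$$\chi=\begin{cases}\frac12-4e^{-t/2}&\text{if }s\ge1,\\[2pt] \frac12(s-\kappa)-4e^{-t/2}&\text{if }s<1.\end{cases}$$

In the first case $t\le3/2$, so $\chi<0$. In the second case Lemma 3 gives $\chi\le\frac12(\beta-\kappa)\le(\beta-\kappa)_+/(2s)$. This proves (10), and (13) follows.

*Step 4. With the same notation,*

$$D(p)\le\Lambda+\frac m2+72.5\sum_{j\text{ free}}e^{-T_j}s_j.\tag{14}$$

Take $\Theta=1$ and

$$\Psi(p,\theta)=\Lambda+\frac{m\theta}2+\sum_{j\text{ free}}e^{-T_j}\Big(\frac{72}{t_j+\theta/s_j}+\frac{s_j}2\Big),$$

where the first fraction is zero if $t_j=\infty$. This function is lower semicontinuous, and (13) is its initial condition. Let $J$ consist of all free indices with $s_j>0$, and take $r=m$.

The function $1/(t+\theta/s)$ is concave and increasing in $s$, and decreasing in $t$. It is unchanged when $(t,\theta)$ is replaced by $(t+\varepsilon/s,\theta-\varepsilon)$. Jensen's inequality and (6) therefore give (10), and (14) follows.

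*Step 5. Choice of the $T_j$.* Put $M=I+CS^\circ C^T$, $r_j=c_j^TM^{-1}c_j$, and $T_j=\log145+(-\log r_j)_+$. The last term of (14) is at most $\frac12\operatorname{tr}[M^{-1}(M-I)]\le m/2$.

Select independent columns greedily in order of decreasing $T_j$. Then $\int_0^\infty\rho$ is the sum of the selected $T_j$. Complete the selected columns having $r_j<1$ by unit vectors to a nonsingular integer matrix $N$. Hadamard's inequality for $N^TM^{-1}N$, together with $(M^{-1})_{ii}\le1$, shows that the product of these $r_j$ is at least $1/\det M$. Hence $\int_0^\infty\rho\le m\log145+\log\det M$. Finally, $7+\frac12\log145<9.5$. ∎

The reverse estimate does not require feasibility. Its proof follows the Fourier approach of Barvinok and Rudelson (2021). We use two known facts. Convolutions of log-concave laws are log-concave (Hoggar 1974), and the largest probability of a log-concave law with variance $s$ is at most $s^{-1/2}$ (Bobkov, Marsiglietti, and Melbourne 2022).

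LEMMA 6. *For every family of log-concave laws and every $b'\in Z^m$,*

$$P(CX=b')\le e^{4m}\det(I+CSC^T)^{-1/2}.$$

*Proof.* We may assume that all $s_j>0$. Give a basis $N$ of the matrix $(C\ \ I)$ probability $\pi_N$ proportional to $(\det N)^2\prod_{j\in N}s_j$, where the columns of $I$ have weight one. The normalizing constant is $\det(I+CSC^T)$. Let $x_j$ be the probability that column $j$ of $C$ is chosen, so that $\sum_jx_j\le m$. Since $|\det N|\le2^m$ and $H(\pi)\le\sum_jh(x_j)+m\log2$, we have

$$\log\det(I+CSC^T)\le\sum_jx_j\log(s_j/x_j)+m\log(8e).\tag{15}$$

Let $\varphi_j$ be the Fourier transform of $p_j$ on $R/Z$. If $x_j\le\frac12$, put $\nu=\lfloor1/(2x_j)\rfloor\ge1/(4x_j)$. Parseval's identity for the $\nu$-fold convolution of $p_j$ gives

$$\int|\varphi_j|^{1/x_j}\le2\sqrt{x_j/s_j}.\tag{16}$$

There are at most $2m$ other indices. For each of them, write $p_j$ as the integral of the indicators of its level sets, which are intervals. Convolve the indicator of an interval of $\ell$ points with the uniform law on $\{1-\ell,\dots,\ell-1\}$. The result is at least $\frac12$ on the interval, and its transform has $L^1$ norm at most one. Integration produces a law that dominates $p_j/2$ and whose transform has $L^1$ norm at most $\max_kp_j(k)$. This law satisfies (16), and the replacements cost a factor of at most $4^m$.

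If $\xi$ is uniform on $(R/Z)^m$, then the variables $c_j^T\xi$ belonging to independent columns are independent and uniform. Fourier inversion and Hölder's inequality with weights $\pi_N$ thus give

$$P(CX=b')\le4^m\prod_j\Big(\int|\varphi_j|^{1/x_j}\Big)^{x_j}\le8^m\prod_j(x_j/s_j)^{x_j/2}.$$

The conclusion follows from (15), since $8\sqrt{8e}<e^4$. ∎

COROLLARY 1. *Every feasible family of log-concave laws satisfies*

$$e^{-10m}\le P(CX=b)\sqrt{\det(I+CSC^T)}\le e^{4m}.$$

*Proof.* Combine Theorem 2 and Lemma 6 with $D(p)\ge-\log P(CX=b)$. ∎

We can now prove the main result. The optimal laws of Program B need not be log-concave at pinned indices, which is why Lemma 1 allows arbitrary laws.

THEOREM 3 (Enumeration). *Let $C$ be a matching matrix, let $b$ be integral, and let the weights be log-concave with finite supports. Then $\mathcal Z>0$ if and only if some feasible family has $\Phi(p)>-\infty$. In this case Program B has a unique optimal solution, and it satisfies (2).*

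*Proof.* The equivalence follows from Theorem 1. Existence and uniqueness follow from compactness and strict concavity.

Let $p$ be optimal. At a free index, every sufficiently small change of $p_j$ that preserves its mean is feasible. Hence $p_j$ is either a point mass or proportional to $w_j(k)e^{\lambda k}$ for some $\lambda$. In both cases $p_j$ is log-concave, and $\log(w_j/p_j)$ is affine on its support.

For the upper bound, let $v$ be a solution of positive weight. The family of point masses at $v$ is feasible. The derivative of $\Phi$ at $p$ in its direction is nonpositive, which means that $\prod_jw_j(v_j)\le e^{\Phi(p)}\prod_jp_j(v_j)$. Thus $\mathcal Z\le e^{\Phi(p)}P(CX=b)$. Now condition on the pinned variables and apply Lemma 6.

For the lower bound, split the pinned indices. All laws are now log-concave, and the new indices are pinned. Theorem 2 gives a distribution $\tilde q$ with the prescribed means and

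$$K(\tilde q\|\tilde p)\le\tfrac12\log\det(I+CS^\circ C^T)+9.5m.$$

Let $q$ be its image. For pinned $j$, Lemma 1 gives $E_q\log w_j(V_j)\ge E\log w_j(X_j)$. For free $j$, the function $\log(w_j/p_j)$ has the same mean under $q$ and $p$. By (5),

$$\log\mathcal Z\ge H(q)+\sum_jE_q\log w_j(V_j)\ge\Phi(p)-K(\tilde q\|\tilde p)-\tfrac32m.\qquad∎$$

We next return to Program A. The hypothesis below is automatic in the first two examples of the introduction, where $C$ is totally unimodular.

COROLLARY 2. *Suppose that a $C$-scaling $a'$ of $a$ lies in the convex hull of the nonnegative solutions, and let $A^*$ be the optimal value of Program A. Then*

$$e^{-10m}\le e^{-A^*}\sqrt{\det\big(I+C\operatorname{diag}(a')C^T\big)}\sum_{Cv=b,\ v\ge0}\ \prod_j\frac{a_j^{v_j}}{v_j!}\le e^{4m}.$$

*Proof.* The sum equals $e^{A^*}P(CX=b)$ for independent Poisson variables with means $a'_j$. Write $a'$ as the mean of a bounded random nonnegative solution $V$. For large $\nu$, make $\nu$ copies of each column $j$ and select $V_j$ of them uniformly. This shows that the Bernoulli laws with means $a'_j/\nu$ are feasible. Apply Corollary 1 and let $\nu\to\infty$. ∎

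COROLLARY 3. *Let $G$ be a simple $r$-regular graph on $m$ vertices, and let $f$ be an integer with $1\le f\le r/2$ and $fm$ even. If $G$ has edge connectivity at least $r/f$, then its number of $f$-regular spanning subgraphs is*

$$\exp\big[\tfrac12mr\,h(f/r)-\tfrac12m\log f+O(m)\big],$$

*with an absolute implied constant.*

*Proof.* The Bernoulli laws with mean $f/r$ are feasible, and each subgraph being counted has probability $\exp[-\frac12mr\,h(f/r)]$. Their common variance $s$ satisfies $f/2\le sr\le f$. The eigenvalues of $I+sCC^T$ are at least one and have mean at most $2f$. The squared adjacency eigenvalues add up to $mr$, so all but at most $4m/r$ eigenvalues of $I+sCC^T$ are at least $f/4$. Hence $\log\det(I+sCC^T)=m\log f+O(m)$, and Corollary 1 applies. ∎

For the complete graph, the ordinary maximum entropy point is adequate even when it violates (1).

THEOREM 4 (Degree sequences). *Suppose that the number $N(b)$ of simple graphs on $m\ge2$ labeled vertices with degree sequence $b$ is positive. Let $C$ be the incidence matrix of the complete graph. Let $y$ maximize $\sum_eh(y_e)$ over $Q=\{0\le y\le1:Cy=b\}$, and put $s_e=y_e(1-y_e)$. Then*

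$$-16m\le\log N(b)-\Big[\sum_eh(y_e)-\tfrac12\log\det(I+CSC^T)\Big]\le4m.$$

*Proof.* The derivative of $h$ is infinite at 0 and 1, so $y_e\in\{0,1\}$ only if that coordinate is constant on $Q$. The first-order conditions then give

$$\sum_eh(y_e)-\sum_eh(y'_e)=\sum_eK(y'_e\|y_e)\qquad\text{for }y'\in Q,\tag{17}$$

where numbers stand for Bernoulli laws. In particular, each graph being counted has probability $\exp[-\sum_eh(y_e)]$, and Lemma 6 gives the upper bound. For the lower bound we construct a feasible $y'$ near $y$.

By Lagrange duality, $y$ is a limit of vectors with coordinates $1/(1+e^{-\theta_u-\theta_v})$. Pass to a subsequence on which the signs of the $\theta_u$ are fixed, counting zero as positive, and on which, after relabeling, $|\theta_1|\le\dots\le|\theta_m|$. Put $\epsilon_e=\min\{y_e,1-y_e\}$. If $u'<u<w$ and $u,w$ have the same sign, then $|\theta_u+\theta_{u'}|\le|\theta_u+\theta_w|$. Hence

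$$\epsilon_{uu'}\ge\epsilon_{uw}.\tag{18}$$

Write $y$ as the mean of a random vertex $V$ of $Q$. The fractional edges of $V$ have independent columns, and no graph vertex meets exactly one of them. They therefore form disjoint odd cycles and all have value $\frac12$. The number of cycles is even, since $\sum_ib_i$ is even.

Each cycle has an edge whose ends have the same sign. Take the smaller end as the *representative* of the cycle, let $\mathcal R$ be the set of representatives, and pair its elements uniformly at random. We round as in Fulkerson, Hoffman, and McAndrew (1965). For each pair $u,u'$, flip the integral entry $V_{uu'}$, and restore the degrees by adding $\pm\frac12$ alternately around both cycles. The result is a random graph with degrees $b$. Its mean $y'$ defines a feasible Bernoulli family.

Let $f_e$ be the probability that $e$ is flipped, and put $a_e=\frac12P(V_e=\frac12)$. Then $a_e\le\epsilon_e$, $\sum_ea_e\le m/2$, $\sum_ef_e\le m/6$, and $\Delta_e:=|y'_e-y_e|\le a_e+f_e$.

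Fix an edge with $\epsilon_e>0$, and assume by symmetry that $y_e=\epsilon_e$. If $y'_e\le y_e$, then $K(y'_e\|y_e)\le2\Delta_e$. Otherwise $K(y'_e\|y_e)\le\Delta_e+\Delta_e\log(y'_e/\epsilon_e)$, where $y'_e\le2\epsilon_e+f_e$. In both cases,

$$K(y'_e\|y_e)\le2a_e+3f_e+f_e\log(1+f_e/\epsilon_e).\tag{19}$$

Let $\pi_u=P(u\in\mathcal R)$. By (18), $\pi_u\le2m\,\epsilon_{uu'}$ for every $u'<u$. Apply Jensen's inequality to the convex function $\phi(x)=x\log(1+2mx)$, conditioning on $\mathcal R$. This gives

$$\sum_ef_e\log\Big(1+\frac{f_e}{\epsilon_e}\Big)\le\sum_{u:\pi_u>0}\ \sum_{u'\ne u}\pi_u\,\phi\Big(\frac{f_{uu'}}{\pi_u}\Big)\le E\sum_{u\in\mathcal R}\log\Big(1+\frac{2m}{|\mathcal R|-1}\Big)\le4m.$$

By (17) and (19), passing from $y$ to $y'$ loses entropy at most $5.5m$. It changes half the logarithm of the determinant by at most $\sum_e\Delta_e\le2m/3$. Apply Theorem 2 at $y'$, and note that $\log N(b)\ge H(q)=\sum_eh(y'_e)-K(q\|y')$. The total loss is less than $16m$. ∎

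Our last result shows that for geometric weights it suffices to optimize over the means. This permits bounds written in binary. For a positive integer $d_j$, let $H_j(x)$ be the largest entropy of a law on $\{0,\dots,d_j\}$ with mean $x$. It is attained by a law whose logarithm is affine on its support.

THEOREM 5 (Approximation). *Let $C$ be a matching matrix, let $a\gg0$, and let $\mathcal Z=\sum_v\prod_ja_j^{v_j}$, summed over the solutions with $0\le v\le d$. Suppose that their convex hull $P$ is nonempty. Let $y$ maximize $\sum_j[H_j(y_j)+y_j\log a_j]$ over $P$, with value $\Phi^*$, and let $s_j$ be the variance of the law attaining $H_j(y_j)$. Then*

$$-12.5m\le\log\mathcal Z-\big[\Phi^*-\tfrac12\log\det(I+CSC^T)\big]\le4m.$$

*For rational data given in binary, $\mathcal Z$ can be approximated within a factor $e^{13m}$ in deterministic polynomial time.*

*Proof.* Let $p_j$ attain $H_j(y_j)$. The first-order conditions give $\prod_ja_j^{v_j}\le e^{\Phi^*}\prod_jp_j(v_j)$ for every solution in the box. Lemma 6 gives the upper bound.

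For the lower bound, put $\delta_j=\min\{y_j,d_j-y_j,1\}$, and let $\mathcal T$ be a maximum spanning forest of $\Gamma$ for these weights. We modify each $j\in\mathcal T$ with $\min_{k\in Z}E|X_j-k|<1$. Let $[l_j,u_j]=[0,d_j]\cap[\lfloor y_j\rfloor-1,\lfloor y_j\rfloor+2]$, and replace $X_j$ by $l_j$ plus $u_j-l_j\le3$ Bernoulli variables, each of mean $(y_j-l_j)/(u_j-l_j)$.

We claim that the new family is feasible. Given an odd pair, define $k_j$ for a modified index to be $l_j$ plus the sum of the entries of its copies. Each original index contributes at least $|y_j-k_j|$ to (1). Two copies with different entries together contribute at least one. Consequently an index of $\mathcal T$ contributes at least one unless $k_j\in\{0,d_j\}$, and it always contributes at least $\delta_j$.

If every $k_j$ belongs to $\{0,d_j\}$, then $\sum_{j\in\partial U}|x_j-k_j|$ is affine on the box, and (1) follows from $y\in P$. Otherwise choose $j$ with $k_j\notin\{0,d_j\}$. If $j\in\mathcal T$, we are done. If not, then $j$ contributes at least $1-\delta_j$, and the cut contains an edge of $\mathcal T$ of weight at least $\delta_j$. This proves the claim.

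Apply Theorem 2 to the new family. The logarithms of all its laws are affine on their supports. The image $q$ of the resulting distribution therefore has mean $y$ and entropy at least the sum of $H_j(y_j)$ over the unmodified indices, less the bound of Theorem 2. By (4), each of the at most $m$ modified indices has $H_j(y_j)\le2g(\frac12)<2$. The new variables increase the logarithm of the determinant by at most $3m/2$. As $\log\mathcal Z\ge H(q)+\sum_jy_j\log a_j$, the total loss is at most $12.25m$.

Finally, emptiness of $P$ can be decided, and linear functions can be optimized over $P$, in polynomial time (Schrijver 2003, Chapter 36). The functions $H_j$ and $s_j$ can be evaluated to polynomially many digits by bisection on the ratio of a finite geometric series. The ellipsoid method (Grötschel, Lovász, and Schrijver 1988) therefore solves the concave program to polynomially many digits. We have $H_j''=-1/s_j\le-1/d_j^2$ and $|ds_j/dy_j|\le d_j$, and the derivative of the logarithm of the determinant in $s_j$ lies in $[0,4]$. Hence the expression in brackets can be computed within $\frac12$ in polynomial time. ∎

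## REFERENCES

Barvinok, A. and Hartigan, J. A. 2010. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes, *Adv. in Appl. Math.* 45:252–289.

Barvinok, A. and Hartigan, J. A. 2013. The number of graphs and a random graph with a given degree sequence, *Random Structures Algorithms* 42:301–348.

Barvinok, A. and Rudelson, M. 2021. A quick estimate for the volume of a polyhedron, arXiv:2112.06322.

Bobkov, S. G., Marsiglietti, A., and Melbourne, J. 2022. Concentration functions and entropy bounds for discrete log-concave distributions, *Combin. Probab. Comput.* 31:54–72.

Brändén, P., Leake, J., and Pak, I. 2020. Lower bounds for contingency tables via Lorentzian polynomials, arXiv:2008.05907.

Brascamp, H. J. and Lieb, E. H. 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, *J. Funct. Anal.* 22:366–389.

Chen, X. and Liu, K. 2026. An FPRAS for counting common bases of two matroids, arXiv:2610.06724.

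Edmonds, J. and Johnson, E. L. 1970. Matching: a well-solved class of integer linear programs, in *Combinatorial Structures and Their Applications*, Gordon and Breach, New York, pp. 89–92.

Egorychev, G. P. 1981. The solution of van der Waerden's problem for permanents, *Adv. in Math.* 42:299–305.

Eldan, R. 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geom. Funct. Anal.* 23:532–569.

Falikman, D. I. 1981. Proof of the van der Waerden conjecture on the permanent of a doubly stochastic matrix, *Mat. Zametki* 29:931–938.

Fulkerson, D. R., Hoffman, A. J., and McAndrew, M. H. 1965. Some properties of graphs with multiple edges, *Canad. J. Math.* 17:166–177.

Grötschel, M., Lovász, L., and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin.

Hoggar, S. G. 1974. Chromatic polynomials and logarithmic concavity, *J. Combin. Theory Ser. B* 16:248–254.

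Karp, R. M. 1972. Reducibility among combinatorial problems, in *Complexity of Computer Computations*, Plenum, New York, pp. 85–103.

Leake, J. and Mohammadi Yekta, M. 2026. Log-concavity and approximate counting for totally unimodular polytopes, arXiv:2609.39917.

Liebenau, A. and Wormald, N. 2024. Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph, *J. Eur. Math. Soc.* 26:1–40.

Mehrdad, B. 2026. Graphs versus loopless digraphs with a given degree sequence, and convergence of uniformly random graphs at every density, arXiv:2611.02191.

OpenAI. 2026. Entropy and face dimension of the perfect-matching polytope, preprint, github.com/openai/math.

Padberg, M. W. and Rao, M. R. 1982. Odd minimum cut-sets and $b$-matchings, *Math. Oper. Res.* 7:67–80.

Rothblum, U. G. 1989. Generalized scalings satisfying linear equations, *Linear Algebra Appl.* 114/115:765–783.

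Schrijver, A. 2003. *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin.
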